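# THE DEGREES OF FREEDOM OF DECOMPOUNDING: LIKELIHOOD RATIOS FOR POISSON RANDOM SUMS

Claude

*Autonomous unpublished manuscript*

A discrete compound Poisson distribution is fitted to $n$ observations by maximum likelihood, with no restriction on the base distribution. We find the exact growth of the log-likelihood ratio, and of $n$ times the squared Hellinger loss, for two classes of true base distributions. If the base distribution is bounded and aperiodic, both are of order $(\log n/\log\log n)^{3/4}$, with a constant that depends only on the intensity of the largest claim size. If it has probabilities $\exp(-(a+o(1))j^\beta)$ with $\beta>1$, the exponent of $\log n$ is $1-2^{-1-\beta/(\beta-1)}$. The log-likelihood ratio is asymptotically normal in the bounded case and for $\beta\ge3$. For rates in a compact subinterval of $(0,\infty)$, the likelihood ratio test of Poissonity attains the minimax separation rate against compound Poisson alternatives, which is $n^{-1}(\log n/\log\log n)^{3/8}$ in squared Hellinger distance.

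*AMS subject classifications.* Primary 62G20; secondary 62G05, 62G10.

*Key words and phrases.* Compound distributions, nonparametric maximum likelihood, statistical dimension, tests for Poissonity.

## 1. Introduction.

Suppose that claims arrive according to a Poisson process with rate $\lambda$ and that their sizes are independent, with mass function $p$ on $\mathbb N$. With $\nu=\lambda p$ and $|\nu|=\sum_j\nu_j=\lambda$, the total over one period has mass function

$$q^\nu=e^{-|\nu|}\sum_{k=0}^\infty\frac{\nu^{\star k}}{k!}.\tag{1}$$

Buchmann and Grübel (2003) recover $\nu$ from a sample $Y_1,\dots,Y_n$ of totals by applying the inverse Panjer recursion to the empirical mass function. Their estimate reproduces the data exactly, at the price of negative entries. They propose to use it for testing whether all claims have size 1, and in their Section 6.2 they raise the question of power against compound Poisson alternatives.

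Behind both points lies a more basic question: how many degrees of freedom does (1) retain when negative entries are forbidden? Let $\mathcal L_n(\mu)=\sum_{i=1}^n\log q^\mu_{Y_i}$, let $\hat\nu$ maximize $\mathcal L_n$ over all nonnegative summable sequences $\mu$ on $\mathbb N$, and put

$$W_n=2\big(\mathcal L_n(\hat\nu)-\mathcal L_n(\nu)\big).\tag{2}$$

In a regular model the size of $W_n$ measures the number of parameters. If the sample occupies the cells $0,\dots,K$, then the $K$ parameters $\mu_1,\dots,\mu_K$ enter the fit, each subject only to a sign constraint. One might therefore expect $W_n$ to be about $K/2$.

We show that for light tails this is wrong by a power of $K$. For bounded aperiodic claim sizes the correct order is $K^{3/4}$, and tails of Weibull type produce every exponent between $3/4$ and $1$. One formula gives the asymptotics, including the constant, in all these cases. We then determine how far a compound Poisson distribution must be from the Poisson family to be detectable.

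Buchmann and Grübel (2004) study recursively truncated variants of the plug-in and likelihood estimators. Gugushvili, Mariucci and van der Meulen (2020) obtain posterior contraction at rate $n^{-1/2}$, up to logarithmic factors, for bounded claim sizes. We know of no earlier result on the order of (2).

The closest results on likelihood ratios concern mixtures. Hartigan (1985) discovered that the statistic diverges for normal mixtures with unbounded means. For the nonparametric version of that problem Jiang and Zhang (2019) prove a lower bound of order $\sqrt{\log n}$ and an upper bound of order $\log n$, under growth conditions on the range of the means. For normal and Poisson mixtures with bounded parameter set, Zhang and Volgushev (2025), extending Azaïs, Gassiat and Mercadier (2009), show that the statistic is tight exactly when the true mixing distribution is finitely supported. As in that literature, we approximate the likelihood ratio by the projection of a Gaussian vector onto a cone of scores. Most of the work consists in finding the shape of this cone for the nonconvex model (1).

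Section 2 states the results, and Section 3 gives examples and explains the exponents. Sections 4 and 5 contain the proofs. We close with some comments.

## 2. Main results.

A maximizer $\hat\nu$ exists, since mass beyond $\max_iY_i$ lowers the likelihood and $\mathcal L_n(\mu)\to-\infty$ as $|\mu|\to\infty$. Any maximizer may be used. We write $q=q^\nu$, $\hat q=q^{\hat\nu}$ and $h^2(q,q')=\sum_y(\sqrt{q_y}-\sqrt{q'_y})^2$. The unit mass at $k$ is $\delta_k$.

In the first two theorems $\lambda>0$ and $p$ are fixed, and $p$ satisfies one of the following conditions. The estimator makes no use of them.

**(B)** The support of $p$ is finite, with greatest common divisor 1 and largest element $d$.

**(W)** $\log p_j\sim-aj^\beta$ as $j\to\infty$, for some $a>0$ and $\beta>1$.

Let $\Lambda(\theta)=\sum_j\nu_j(e^{j\theta}-1)$ be the cumulant generating function of $q$. Define $\tau_n>0$ by $\tau_n\Lambda'(\tau_n)-\Lambda(\tau_n)=\log n$, and put

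$$D_n=\int_0^{\tau_n}\frac{\Lambda''(\theta)}{\sqrt{\Lambda''(\theta/2)}}\,d\theta.\tag{3}$$

We also need two absolute constants. Let $Z$ be a continuous centered Gaussian process with $EZ_tZ_{t'}=e^{-(t-t')^2/4}$, and let

$$\Xi_L=\sup_w\Big\{2\int Z_t\,w(dt)-\iint e^{-(t-t')^2/4}\,w(dt)\,w(dt')\Big\},\tag{4}$$

where $w$ ranges over the finite nonnegative measures on $[0,L]$. We will show that the limits

$$\kappa=\lim_{L\to\infty}\frac{E\Xi_L}{L},\qquad\sigma^2=\lim_{L\to\infty}\frac{\operatorname{var}\Xi_L}{L}\tag{5}$$

exist, with $1/(4\sqrt\pi)\le\kappa<\infty$ and $2\kappa\le\sigma^2\le4\kappa$.

**THEOREM 1.** *Assume* (B) *or* (W). *Then, in probability as $n\to\infty$,*

$$\frac{W_n}{D_n}\to\kappa\qquad\text{and}\qquad\frac{4n\,h^2(\hat q,q)}{D_n}\to\kappa.$$

*Under* (B),

$$D_n\sim\frac43\,(\lambda p_d)^{-1/4}\Big(\frac{\log n}{\log\log n}\Big)^{3/4},$$

*and under* (W),

$$\frac{\log D_n}{\log\log n}\to1-2^{-1-\beta/(\beta-1)}.$$

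**THEOREM 2.** *Assume* (B), *or* (W) *with $\beta\ge3$. Then there are constants $c_n=c_n(\nu)\sim\kappa D_n$ such that $(W_n-c_n)/\sqrt{D_n}$ converges in distribution to $N(0,\sigma^2)$.*

We now turn to testing. The likelihood ratio statistic for the hypothesis $p=\delta_1$ is

$$T_n=2\Big(\mathcal L_n(\hat\nu)-\sup_{x\ge0}\mathcal L_n(x\delta_1)\Big).$$

Fix $\alpha\in(0,1)$ and let $t_n(x)$ be the $(1-\alpha)$-quantile of $T_n$ under the Poisson distribution with mean $x$. Put $N_y=\#\{i\le n:Y_i=y\}$ and $\lambda_n=-\log(N_0/n)$. The *likelihood ratio test* rejects if $N_0=0$ or $T_n>t_n(\lambda_n)$.

Let $\Theta\subset(0,\infty)$ be a compact interval with nonempty interior. We consider the alternatives

$$\mathcal A_n(\rho)=\{\mu:|\mu|\in\Theta,\ H_n(\mu)\ge\rho\},\qquad H_n(\mu)=n\inf_{x\ge0}h^2(q^\mu,q^{x\delta_1}).$$

No tail condition is imposed on them.

**THEOREM 3.** *Let $r_n=(\log n/\log\log n)^{3/8}$.*

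(a) *The rejection probability of the likelihood ratio test tends to $\alpha$, uniformly over the Poisson distributions with mean in $\Theta$.*

(b) *If $\rho_n/r_n\to\infty$, its power tends to 1 uniformly on $\mathcal A_n(\rho_n)$.*

(c) *If $\rho_n/r_n\to0$, every sequence of tests $\varphi_n$ with asymptotic level $\alpha$ at these Poisson distributions satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mu\in\mathcal A_n(\rho_n)}E_\mu\varphi_n\le\alpha.$$

## 3. Scores and examples.

Differentiating (1) gives

$$\frac{\partial q^\nu_y}{\partial\nu_k}=q^\nu_{y-k}-q^\nu_y,\tag{6}$$

so one run of the Panjer recursion yields the likelihood and its gradient. At a Poisson distribution with mean $x$, the derivative of $\mathcal L_n/n$ in direction $\delta_k$ is $x^{-k}$ times the $k$th empirical factorial moment, minus 1.

The horse kick data used by Buchmann and Grübel have counts 109, 65, 22, 3, 1 and mean 0.61. At the Poisson fit the derivatives of $\mathcal L_n$ for $k=2,3,4$ are $-1.1$, $-15.0$ and $-26.7$, and they equal $-200$ for $k\ge5$. Thus the Poisson fit is a local maximum in the full model, although the plug-in estimates of $p_2$ and $p_4$ are positive.

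Formula (6) also explains (3). After standardization of the cells, the effect of claims of size $k$ is essentially the vector $y\mapsto q_{y-k}/\sqrt{q_y}$. Near $k=\Lambda'(\theta)$ the sequence $q_y$ decays like $e^{-\theta y}$. The vector is therefore close to a shifted copy of $q$ tilted by $\theta/2$, which is a bell-shaped curve of width $\Lambda''(\theta/2)^{1/2}$. Signed combinations of such curves can resolve single cells, but nonnegative combinations cannot. The integral $D_n$ counts the widths that fit into the range of the sample. Lemma 5 makes this picture precise.

For Poisson data the width at $k$ is $(\lambda k)^{1/4}$ and the range is about $\log n/\log\log n$, which gives the exponent $3/4$. For $p_j$ proportional to $e^{-j^2}$ the exponent is $7/8$, and for $e^{-j^{3/2}}$ it is $15/16$.

## 4. Proof of Theorems 1 and 2.

The letters $c,C$ denote positive constants that depend only on $\nu$. The Euclidean norm is $\|\cdot\|$ and the $\ell_1$-norm is $\|\cdot\|_1$. Put $\gamma=\beta/(\beta-1)$ under (W), and $\gamma=1$, $\beta=\infty$ under (B). Let $\zeta=2^{-\gamma}\le1/2$.

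There is a $c_0>0$ such that

$$\log\Lambda^{(r)}(\theta)\sim c_0\theta^\gamma\qquad\text{as }\theta\to\infty,\quad r=1,2,3.\tag{7}$$

Under (B) this holds with $c_0=d$. Under (W) take $c_0\theta^\gamma=\max_{x\ge0}(\theta x-ax^\beta)$. The two terms $\nu_je^{j\theta}$ next to the maximizer are both $\exp((c_0+o(1))\theta^\gamma)$. For each small $\varepsilon>0$ the whole series is at most $C_\varepsilon\exp\max_x(\theta x-(a-\varepsilon)x^\beta)$. This proves (7).

Define increasing functions $\theta,b,s$ by

$$\Lambda'(\theta(x))=x,\qquad b(x)=\Lambda''(\theta(x)),\qquad s(x)=\Lambda''(\theta(x)/2)^{1/2}.$$

Then $\theta'=1/b$ and $b(x)\ge x$. By (7), as $x\to\infty$,

$$\begin{gathered}\theta(x)\sim(c_0^{-1}\log x)^{1/\gamma},\qquad b(x)=x^{1+o(1)},\qquad s(x)=x^{\zeta/2+o(1)},\\ b'(x)/b(x)=x^{-1+o(1)},\qquad s'(x)/s(x)=x^{-1+o(1)}.\end{gathered}\tag{8}$$

We have $\Lambda'(\tau_n)=(\log n)^{1+o(1)}$, and so

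$$D_n=\int_{\Lambda'(0)}^{\Lambda'(\tau_n)}\frac{dx}{s(x)}=(\log n)^{1-\zeta/2+o(1)}.$$

Under (B) the integrand in (3) is asymptotic to $d\nu_d^{1/2}e^{3d\theta/4}$, and $\nu_de^{d\tau_n}\sim\log n/\log\log n$. This proves both statements about $D_n$ in Theorem 1.

The first lemma is a saddle point estimate of the kind introduced by Hayman (1956).

**LEMMA 4.** *For large $y$ we have $q_y>0$. With $\psi(y)=\log(q_{y-1}/q_y)$, as $y\to\infty$,*

$$q_y\sim\frac{e^{\Lambda(\theta(y))-y\theta(y)}}{\sqrt{2\pi b(y)}},\qquad\psi(y)=\theta(y)+o(y^{-1/2}),\qquad\psi(y+1)-\psi(y)\sim\frac1{b(y)}.$$

PROOF. Write $\theta=\theta(y)$ and $b=b(y)$. The distribution $\tilde q_j=q_je^{j\theta-\Lambda(\theta)}$ is compound Poisson with intensities $\nu_je^{j\theta}$, mean $y$ and variance $b$. Its centered characteristic function $\phi$ satisfies

$$|\log\phi(t)+bt^2/2|\le\Lambda'''(\theta)|t|^3/6.$$

Hence $\phi(t/\sqrt b)\to e^{-t^2/2}$, and $|\phi(t)|\le e^{-bt^2/3}$ for $|t|\le t_0:=b/\Lambda'''(\theta)=y^{o(1)}$.

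There is a set $S$ of indices with $\nu_je^{j\theta}\ge y^c$ for $j\in S$ and $\sum_{j\in S}(1-\cos jt)\ge ct^2$ on $[-\pi,\pi]$. Under (B) take the support of $p$. Under (W) take the two consecutive indices used for (7), noting that $|e^{it}-1|\le|e^{ijt}-1|+|e^{i(j+1)t}-1|$. Thus $|\phi(t)|\le\exp(-y^{c/2})$ for $t_0\le|t|\le\pi$ and large $y$.

Fourier inversion and dominated convergence now give

$$\tilde q_y\sim(2\pi b)^{-1/2},\qquad\tilde q_{y\pm1}-\tilde q_y=o(1/b),\qquad\tilde q_{y+1}-2\tilde q_y+\tilde q_{y-1}\sim-\tilde q_y/b.$$

Therefore $\tilde q_{y-1}/\tilde q_y=1+o(b^{-1/2})$ and $\tilde q_{y-1}\tilde q_{y+1}/\tilde q_y^2=1-(1+o(1))/b$. Undoing the tilt completes the proof. □

Summing $\psi$ shows that $-\log q_y\sim y\theta(y)$. We next describe the vectors

$$v_k(y)=q_{y-k}/\sqrt{q_y},$$

with $v_k(y)=0$ for $y<k$.

**LEMMA 5.** *For large $k$ the vector $v_k$ is square summable. There are nondecreasing integers $m_k=k^{\zeta+o(1)}$ such that $u_k=v_k/\|v_k\|$ has the following properties for large $k$.*

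(a) $u_k(k+m_k+j)\le Cs(k)^{-1/2}e^{-|j|/s(k)}$ *for all $j$.*

(b) *If $k\to\infty$, $l\ge k$ and $(l-k)/s(k)\to t<\infty$, then $\langle u_k,u_l\rangle\to e^{-t^2/4}$. For all $l\ge k$,*

$$\langle u_k,u_l\rangle\le C\Big(1+\int_k^l\frac{dx}{s(x)}\Big)^{-4}.$$

(c) $\|u_{k+1}-u_k\|\le C/s(k)$. *If $K>k$ and $\bar u_k,\bar u_{k+1}$ are the normalized restrictions of $v_k,v_{k+1}$ to $\{y\le K\}$, then*

$$\|\bar u_{k+1}-\bar u_k\|\le Cm^{-1/2}\log^2(2+m),\qquad m=\min(m_k,K-k).$$

PROOF. (a) Choose $m_0$ such that $q_{m-1}>0$, $\psi(m)\ge1$ and $0.9\le b(m)(\psi(m+1)-\psi(m))\le1.1$ for $m\ge m_0$. Put

$$V_k(m)=v_k(k+m),\qquad\chi_k(m)=\psi(m)-\tfrac12\psi(k+m).$$

For $m\ge m_0$ we have $V_k(m)=V_k(m-1)e^{-\chi_k(m)}$ and, since $b$ increases,

$$\frac1{3b(m)}\le\chi_k(m+1)-\chi_k(m)\le\frac{1.1}{b(m)}.\tag{9}$$

Thus $\chi_k(m)$ increases to $\infty$ in $m$ and decreases to $-\infty$ in $k$. Let $m_k$ be the largest $m$ with $\chi_k(m)\le0$. These integers are nondecreasing and tend to infinity.

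By (9) and Lemma 4, $\theta(m_k)=\theta(k+m_k)/2+O(m_k^{-1/2})$. Hence $m_k=k^{\zeta+o(1)}$ by (8). As $\theta(k+m_k)-\theta(k)\le m_k/k$, it follows that $\theta(m_k)=\theta(k)/2+O(k^{-c})$. The derivative of $\log\Lambda''$ is $k^{o(1)}$ in this range, so $b(m_k)\sim s(k)^2$.

Write $s=s(k)$. Lemma 4 and (8) now give, uniformly for $|j|\le m_k^{2/3}$,

$$\chi_k(m_k+j)=\frac{(1+o(1))j+O(1)}{s^2}.\tag{10}$$

Consequently $V_k(m_k+j)/V_k(m_k)\to e^{-x^2/2}$ whenever $j/s\to x$. By (10) and the monotonicity of $\chi_k$, this ratio is at most $Ce^{-|j|/s}$ whenever $m_k+j\ge m_0$. The bound extends to the remaining indices because $V_k(i)\le q_{k+m_0}^{-1/2}\le CV_k(m_0)$ for $i<m_0$. Dominated convergence gives $\|v_k\|^2\sim\sqrt\pi\,sV_k(m_k)^2$, and (a) follows.

(b) If $0\le l-k=O(s)$, then $s(l)\sim s$ and $\chi_l=\chi_k+O(s/k)$ uniformly. So (10) gives $m_l-m_k=O(1+s^3/k)=O(1)$. By dominated convergence,

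$$\langle u_k,u_l\rangle\to\pi^{-1/2}\int e^{-x^2/2-(x-t)^2/2}\,dx=e^{-t^2/4}.$$

For general $l\ge k$, the modes $k+m_k$ and $l+m_l$ are at least $l-k$ apart. Splitting the sum halfway between them and using (a) and the Cauchy–Schwarz inequality, we get $\langle u_k,u_l\rangle\le Ce^{-(l-k)/(2s(l))}$.

Let $t=\int_k^ldx/s(x)$. If $l-k\le l^{0.9}$, then $(l-k)/s(l)\ge t/2$ by (8). Otherwise $(l-k)/s(l)\ge\sqrt l\ge\sqrt t$. The stated bound follows in both cases.

(c) We allow $K=\infty$ and restrict all vectors to $\{y\le K\}$. We may assume that $m$ is large. Put $\omega=b(m)^{1/2}=m^{1/2+o(1)}$. On the retained cells,

$$V_k(m+j)\le CV_k(m)e^{-|j|/(2\omega)}.$$

For $j<0$ this follows from (9) and $\chi_k(m)\le0$, the first $m_0$ cells being treated as in (a). Positive $j$ occur only if $m=m_k$, and then the bound was proved in (a).

The distance to be estimated is at most $2\|e^{-\psi(m)}v_{k+1}-v_k\|/\|v_k\|$. If $m+j\ge m_0$, the vector in the numerator has the entry

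$$V_k(m+j)\big(e^{\psi(m+j)-\psi(m)}-1\big)$$

at $k+m+j$. The second factor is $O(|j|/\omega^2)$ for $|j|\le\omega\log^2\omega$. It is $O((1+|j|)^2)$ in general, because $b(x)\ge x$. The entries with $m+j<m_0$ are $O(V_k(m_0))$.

Hence the cells with $|j|>\omega\log^2\omega$ contribute $O(1/\omega)$ to the distance. The other cells contribute $O(\omega^{-1}\log^2\omega)$, and if $K=\infty$ they contribute $O(1/\omega)$ by (a). □

We now select the cells that matter. Since $1/\beta=1-1/\gamma<1-\zeta/2$, we can fix $\eta$ with

$$\max(1/\beta,1/4)<\eta<1-\zeta/2.$$

If $3\le\beta\le\infty$ we take $\eta=0.35$. Define

$$J=\lceil(\log n)^\eta\rceil,\qquad K=\max\{y:nq_y\ge(\log n)^{10}\},\qquad\mathcal Y=\{J+1,\dots,K\}.$$

Then $K\theta(K)\sim\log n$, so $K=(\log n)^{1+o(1)}$ and $K=o(\log n)$. Also $J=o(D_n)$, and $nq_y\ge(\log n)^{10}$ on $\mathcal Y$.

The function $x\theta(x)-\Lambda(\theta(x))$ has derivative $\theta(x)$, and by Lemma 4 its value at $K$ is $\log n+O(\log\log n)$. Hence $K=\Lambda'(\tau_n)+O(\log\log n)$ and

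$$\int_J^{K-2m_K}\frac{dx}{s(x)}\sim D_n.\tag{11}$$

Let $I=\{J+1,\dots,K-2m_K\}$ and $I^*=\{0,\dots,K\}$. For $k\in I^*$ let $\bar v_k$ be the restriction of $v_k$ to $\mathcal Y$, and let $\bar u_k=\bar v_k/\|\bar v_k\|$. By Lemma 5(a),

$$\max_{k\in I}\|u_k1_{\{y>K\}}\|\le Ce^{-m_K/s(K)}=O(K^{-r})\qquad\text{for every }r.\tag{12}$$

So Lemma 5(b) and the first bound in Lemma 5(c) also hold for the $\bar u_k$, $k\in I$.

Let $g$ be standard normal in $\mathbb R^{\mathcal Y}$. For $B\subset I^*$ let $\mathcal C_B$ be the convex cone generated by $\{\bar u_k:k\in B\}$. Let $\Pi_Bg$ be the projection of $g$ onto $\mathcal C_B$, and put

$$\Phi_B=\|\Pi_Bg\|^2=\max_{f\in\mathcal C_B}\big(2\langle g,f\rangle-\|f\|^2\big).$$

The mean of $\Phi_B$ is the statistical dimension of Amelunxen, Lotz, McCoy and Tropp (2014). As a function of $g$, $\Phi_B$ has gradient $2\Pi_Bg$, and its square root is 1-Lipschitz. Moreover,

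$$2\langle g,f\rangle-\|f\|^2\le\Phi_B-\|f-\Pi_Bg\|^2\qquad\text{for }f\in\mathcal C_B.\tag{13}$$

We will use Theorem 1.1(1) of Goldstein, Nourdin and Peccati (2017). It states that for the squared norm of the projection of a standard normal vector onto a closed convex cone, the variance lies between two and four times the mean. It also states that the standardized squared norm is asymptotically standard normal along any sequence of cones for which the mean tends to infinity.

For an interval $B$ of indices, let $\operatorname{len}(B)$ be the sum of $\|\bar u_{k+1}-\bar u_k\|$ over $k,k+1\in B$.

**LEMMA 6.** *We have $\Phi_{B\cup B'}\le\Phi_B+\Phi_{B'}$. If $B$ is an interval and $a_k\ge0$, then*

$$E\Phi_B\le8(1+\operatorname{len}B),\qquad\Big(\sum_{k\in B}a_k\Big)^2\le2(1+\operatorname{len}B)\Big\|\sum_{k\in B}a_k\bar u_k\Big\|^2.$$

*Further, $0\le\Phi_{I^*}-\Phi_I=O_P(J)$.*

PROOF. All generators have nonnegative entries, so $\|f+f'\|^2\ge\|f\|^2+\|f'\|^2$ on $\mathcal C_{I^*}$. This gives subadditivity.

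Suppose that $\operatorname{len}B\le1$. Then $\langle\bar u_k,\bar u_l\rangle\ge1/2$ on $B$, so $\|\sum a_k\bar u_k\|^2\ge(\sum a_k)^2/2$. It follows that $\Phi_B\le2X^2$, where $X=\max_{k\in B}|\langle g,\bar u_k\rangle|$. Telescoping and Minkowski's inequality give $EX^2\le4$. A general interval splits into at most $1+\operatorname{len}B$ intervals of this kind, and both inequalities follow.

Finally, each index $k\le J$ has $E\Phi_{\{k\}}=1/2$. By Lemma 5(c), the interval $B=\{K-2m_K+1,\dots,K\}$ has $\operatorname{len}B\le K^{\zeta/2+o(1)}=o(J)$. Subadditivity gives the last assertion. □

**PROPOSITION 7.** *The limits* (5) *exist and satisfy the bounds stated there. As $n\to\infty$, we have $E\Phi_I\sim\kappa D_n$, and $(\Phi_I-E\Phi_I)/\sqrt{D_n}\to N(0,\sigma^2)$ in distribution.*

PROOF. Fix $L\ge1$. The constants below do not depend on $L$, and the estimates hold for $n\ge n_0(L)$. Put $t(k)=\int_J^kdx/s(x)$ and $M=\lfloor t(K-2m_K)/(L+\sqrt L)\rfloor$. Consider the blocks

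$$B_i=\{k\in I:0<t(k)-(i-1)(L+\sqrt L)\le L\},\qquad i=1,\dots,M.$$

By (11), $M\sim D_n/(L+\sqrt L)$. By Lemmas 5 and 6, $E\Phi_{B_i}\le CL$.

We first consider a single block, whose index may depend on $n$. Map its range affinely onto $[0,L]$ and interpolate the $\bar u_k$ linearly. The resulting curve $u(t)$ generates $\mathcal C_{B_i}$. By Lemma 5 it is $C$-Lipschitz, and $\langle u(t),u(t')\rangle\to e^{-(t-t')^2/4}$ uniformly. Kolmogorov's tightness criterion then shows that $\langle g,u(\cdot)\rangle$ converges in distribution to $Z$ in $C[0,L]$.

The limiting kernel is bounded away from zero on $[0,L]^2$. So for bounded paths and nearby kernels, only measures of bounded mass matter in (4). The supremum is therefore continuous in the path and the kernel, and $\Phi_{B_i}\to\Xi_L$ in distribution. Gaussian concentration for $\Phi_{B_i}^{1/2}$ bounds all moments. Hence, uniformly in $i$,

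$$E\Phi_{B_i}\to E\Xi_L,\qquad\operatorname{var}\Phi_{B_i}\to\operatorname{var}\Xi_L.$$

Next, $B_i$ and $B_j$ are at least $|i-j|\sqrt L$ apart on the $t$-scale. Lemmas 5(b) and 6 give

$$0\le\langle f,f'\rangle\le CL^{-1}|i-j|^{-4}\|f\|\,\|f'\|\qquad\text{for }f\in\mathcal C_{B_i},\ f'\in\mathcal C_{B_j},\ i\ne j.\tag{14}$$

Let $S=\sum_i\Phi_{B_i}$ and $F=\sum_i\Pi_{B_i}g$. Let $G$ be the sum of $\Phi_B$ over the maximal intervals $B$ of $I\setminus\bigcup_iB_i$, so that $EG\le C(M\sqrt L+L)$. By (14), $2\langle g,F\rangle-\|F\|^2\ge(1-C/L)S$. Together with (13) and subadditivity this yields

$$(1-C/L)S+\|F-\Pi_Ig\|^2\le\Phi_I\le S+G.$$

Thus $E|\Phi_I-S|$ and $E\|F-\Pi_Ig\|^2$ are both at most $CL^{-1/2}D_n$. The gradient of $\Phi_I-S$ is $2(\Pi_Ig-F)$, so the Gaussian Poincaré inequality gives $\operatorname{var}(\Phi_I-S)\le CL^{-1/2}D_n$.

With an independent copy $g'$ of $g$, the Gaussian covariance identity reads

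$$\operatorname{cov}(\Phi_{B_i},\Phi_{B_j})=4\int_0^1E\big\langle\Pi_{B_i}g,\ \Pi_{B_j}(rg+\sqrt{1-r^2}\,g')\big\rangle\,dr.$$

By (14) these covariances are nonnegative, and their sum over $i\ne j$ is at most $CM$. Altogether,

$$\limsup_{n\to\infty}\Big|\frac{E\Phi_I}{D_n}-\frac{E\Xi_L}{L+\sqrt L}\Big|\le CL^{-1/2},$$

$$\limsup_{n\to\infty}\Big|\Big(\frac{\operatorname{var}\Phi_I}{D_n}\Big)^{1/2}-\Big(\frac{\operatorname{var}\Xi_L}{L+\sqrt L}\Big)^{1/2}\Big|\le CL^{-1/4}.$$

In each line one term depends only on $n$ and the other only on $L$. Both therefore converge, to the same finite limit.

Taking $w(dt)=x\max(Z_t,0)\,dt$ in (4) gives $E\Xi_L\ge L(x-\sqrt\pi x^2)$ for all $x>0$, so $\kappa\ge1/(4\sqrt\pi)$. The remaining assertions follow from the theorem of Goldstein, Nourdin and Peccati. □

It remains to connect the cone with the likelihood.

**PROPOSITION 8.** *The sample and $g$ can be constructed on one probability space in such a way that*

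$$W_n=\Phi_I+O_P(J),\qquad2\sqrt n\,h(\hat q,q)=\Phi_I^{1/2}+O_P(J^{1/2}).$$

PROOF. *Coupling.* Put $\xi_y=(N_y-nq_y)/\sqrt{nq_y}$ for $y\in\mathcal Y$. Conditioning on the total count in $\mathcal Y$ and using the Poisson approximation to the binomial shows that $(N_y)_{y\in\mathcal Y}$ is within total variation distance $\sum_{y\in\mathcal Y}q_y=o(1)$ of independent Poisson variables. A standardized Poisson variable with mean parameter $x\ge1$ is within $L^1$-Wasserstein distance $Cx^{-1/2}$ of a standard normal variable. We can therefore arrange that $\|\xi-g\|=O_P(K^{-4})$.

*Upper bound.* Let $\Delta(x,z)=2(x\log(x/z)-x+z)$. Then

$$2(\sqrt x-\sqrt z)^2\le\Delta(x,z)\le2(x-z)^2/z,$$

and

$$W_n=\sum_y\Delta(N_y,nq_y)-\sum_y\Delta(N_y,n\hat q_y).\tag{15}$$

Each term of the first sum has mean at most 2. The cells beyond $K+\lceil20\log\log n\rceil$ have total probability $o(1/n)$, so they contribute $o_P(1)$ to that sum. Hence the first sum is $O_P(K)$, and its part outside $\mathcal Y$ is $O_P(J)$. Since $W_n\ge0$, the second sum is also $O_P(K)$, and therefore $nh^2(\hat q,q)=O_P(K)$.

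It follows that $N_y/(nq_y)$ and $\hat q_y/q_y$ are $1+O_P(K^{-4})$ uniformly on $\mathcal Y$. Put

$$\hat f_y=\frac{\sqrt n(\hat q_y-q_y)}{\sqrt{q_y}}\quad(y\in\mathcal Y),\qquad R_n=\sum_{y\notin\mathcal Y}\Delta(N_y,n\hat q_y).$$

Then $\|\hat f\|^2=O_P(K)$. By Taylor's theorem, $\Delta(x,z)=(x-z)^2/x'$ for some $x'$ between $x$ and $z$. So (15) becomes

$$W_n=2\langle g,\hat f\rangle-\|\hat f\|^2-R_n+O_P(J).\tag{16}$$

We claim that $\hat f$ is almost in $\mathcal C_{I^*}$. Write $\hat q=q\star\exp(\varepsilon)$, where $\exp$ is the convolution exponential and $\varepsilon=\hat\nu-\nu-(|\hat\nu|-|\nu|)\delta_0$. We argue as in Lemma 3 of Buchmann and Grübel (2003). The convolution inverse $q^{\star(-1)}$ has $\ell_1$-norm at most $e^{2\lambda}$, and $\exp$ is one-to-one on real $\ell_1$. With probability tending to 1, therefore, $\varepsilon$ is given by the series for $\log(\delta_0+q^{\star(-1)}\star(\hat q-q))$. Thus

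$$\|\varepsilon\|_1=O_P(\sqrt{K/n}),\qquad\|\hat q-q-q\star\varepsilon\|_1=O_P(K/n).$$

As $nq_y\ge(\log n)^{10}$ on $\mathcal Y$, we obtain

$$\Big\|\hat f-\sqrt n\sum_{k=0}^K\varepsilon_k\bar v_k\Big\|=O_P(K^{-4}).$$

For $k\le J/4$ and $y>J$ we have $v_k(y)\le q_{\lceil3y/4\rceil}/\sqrt{q_y}\le e^{-y}$, because $-\log q_y\sim y\theta(y)$ and $\theta$ is slowly varying and unbounded. These terms contribute $O_P(\sqrt Ke^{-J})$.

For $k>J/4$ we have $\varepsilon_k\ge-\nu_k$ and $\|\bar v_k\|\le\sqrt n$. The terms with negative coefficients thus contribute at most $n\sum_{k>J/4}\nu_k$. This vanishes for large $n$ under (B), and it is $o(1/n)$ under (W) since $\eta\beta>1$.

So $\hat f$ is within $O_P(K^{-4})$ of

$$f^\circ=\sqrt n\sum_{J/4<k\le K}\max(\varepsilon_k,0)\,\bar v_k\in\mathcal C_{I^*}.$$

Now (13), (16) and Lemma 6 give

$$W_n\le\Phi_I-\|f^\circ-\Pi_{I^*}g\|^2-R_n+O_P(J).\tag{17}$$

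*Lower bound.* Write $f=\Pi_Ig=\sqrt n\sum_{k\in I}\mu_k\bar v_k$, with $\mu\ge0$ supported on $I$. Each summand has norm at most $\|f\|=O_P(\sqrt K)$. Moreover $n\sum_{y>K}q_y\le C(\log n)^{10}$. The Cauchy–Schwarz inequality and (12) therefore give

$$n\sum_{y>K}(q\star\mu)_y=o_P(1),\qquad\text{so that}\qquad n|\mu|=\sum_{y\in\mathcal Y}\sqrt{nq_y}\,f_y+o_P(1).\tag{18}$$

By (1), $q^{\nu+\mu}\ge e^{-|\mu|}(q+q\star\mu)$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain

$$\begin{aligned}W_n&\ge2\sum_{y\in\mathcal Y}N_y\log\Big(1+\frac{f_y}{\sqrt{nq_y}}\Big)-2n|\mu|\\&\ge2\langle\xi,f\rangle-\sum_{y\in\mathcal Y}\frac{N_y}{nq_y}f_y^2-o_P(1)=\Phi_I-o_P(1).\end{aligned}\tag{19}$$

Inequalities (17) and (19) prove the first assertion. They also show that $R_n$ and $\|f^\circ-\Pi_{I^*}g\|^2$ are $O_P(J)$. Hence the cells outside $\mathcal Y$ contribute $O_P(J)$ to $4nh^2(\hat q,q)$. The cells in $\mathcal Y$ contribute $\|\hat f\|^2+o_P(1)$, and $\|\hat f\|=\Phi_I^{1/2}+O_P(J^{1/2})$. This proves the second assertion. □

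Theorem 1 follows from Propositions 7 and 8, because $J=o(D_n)$. Under the assumptions of Theorem 2 we have $\eta<3/8$, so $J=o(\sqrt{D_n})$. That theorem therefore holds with $c_n=E\Phi_I$. □

## 5. Proof of Theorem 3.

In this section $\nu=\lambda\delta_1$ with $\lambda\in\Theta$, so that

$$\psi(y)=\theta(y)=\log(y/\lambda),\qquad b(y)=y,\qquad s(y)=(\lambda y)^{1/4}.$$

Relations (8) and Lemma 4, and with them all estimates of Section 4, hold uniformly in $\lambda\in\Theta$. We may thus let $\lambda$ depend on $n$, and it suffices to argue along sequences. Note that $K\sim\log n/\log\log n$ and $\sqrt{D_n}\asymp K^{3/8}\sim r_n$.

(a) Under $\nu$ we have $T_n=W_n-O_P(1)=\|\Pi_I\xi\|^2+O_P(J)$. By contiguity, $T_n=\|\Pi_I\xi\|^2+O_P(J)$ also holds for Poisson samples with mean $\lambda'=\lambda+O(n^{-1/2})$, where $\xi$ and the cone are still computed from $\lambda$.

The vector $\xi$ depends only on the variables $\max(Y_i,J)$. The Fisher information of one such variable tends to 0, uniformly for means in compact subsets of $(0,\infty)$. So the squared Hellinger distance between its laws under $\lambda$ and $\lambda'$ is $o(1/n)$, and the two laws of $\xi$ differ by $o(1)$ in total variation.

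Hence $(T_n-c_n)/\sqrt{D_n}\to N(0,\sigma^2)$ under $\lambda'$, with $c_n$ and $D_n$ those of $\lambda$. Let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$. Then

$$t_n(\lambda_n)=c_n+(\sigma z_\alpha+o_P(1))\sqrt{D_n}\tag{20}$$

whenever $\lambda_n=\lambda+O_P(n^{-1/2})$. This proves (a). Since the law of $N_0$ depends only on the rate, (20) holds under all compound Poisson distributions with rate $\lambda$.

(b) Let the data have distribution $q'=q^{\nu'}$, where $\nu'\in\mathcal A_n(\rho_n)$. Put $\lambda=|\nu'|$ and $H=H_n(\nu')$. Comparing the cells at zero gives, for all $x\ge0$,

$$h(q',q^{x\delta_1})\ge|e^{-x/2}-e^{-\lambda/2}|\ge c\min(|\sqrt x-\sqrt\lambda|,1)\ge c'h(q,q^{x\delta_1}).\tag{21}$$

By the triangle inequality, $nh^2(q',q)\le CH$. We decompose $T_n=U_n+U_n'$ with

$$U_n=2\big(\mathcal L_n(\hat\nu)-\mathcal L_n(\nu')\big)\ge0,\qquad U_n'=2\Big(\mathcal L_n(\nu')-\sup_x\mathcal L_n(x\delta_1)\Big).$$

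We first show that

$$P(U_n'\ge H/2)\to1.\tag{22}$$

As a function of $z=\sqrt{nx}$, the Poisson log-likelihood is $2(\sum_iY_i)\log z-z^2$ plus a constant. Its second derivative is at least $-4$ to the right of its maximum. Restricting $x$ to the points $x_j=j^2/n$, $j\ge0$, thus lowers the supremum by at most 2.

The event $\Omega=\{N_0\ge ne^{-\lambda}/2\}$ has probability tending to 1. Let $e_j$ be the expectation, over $\Omega$, of the square root of the likelihood ratio of $x_j\delta_1$ to $\nu'$. The product formula for Hellinger affinities and (21) give

$$e_j\le\exp\big(-\tfrac n2h^2(q',q^{x_j\delta_1})\big)\le e^{-H/4}\exp\big(-c\min\{(j-\sqrt{n\lambda})^2,n\}\big).$$

The Cauchy–Schwarz inequality gives

$$e_j^2\le P_{x_j\delta_1}(\Omega)\le2^n\exp(-j^2e^{-\lambda}/2).$$

Use the first bound for $j^2\le C_1n$ and the second for $j^2>C_1n$, with $C_1$ large. Since $H\le2n$, this yields

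$$E\big(e^{-U_n'/4};\Omega\big)\le e\sum_je_j\le Ce^{-H/4}.$$

Markov's inequality proves (22).

If $H\ge K$, then (20) and (22) already show that the power tends to 1, since $c_n=o(K)$.

Suppose that $H<K$. Then $q'_y/q_y=1+O(K^{-4})$ uniformly for $0\le y\le K$. Couple $g$ with the counts standardized under $q'$, as in Proposition 8. Define $f=\Pi_Ig$ and $\mu$ as in the lower bound there, using the cone of $q$. On $\mathcal Y$,

$$\sqrt n\,(q'\star\mu)_y/\sqrt{q'_y}=f_y(1+O(K^{-4})).$$

By (18), $|\mu|=O_P(\sqrt{K/n})$. Since $q'_y\le2q_y+2(\sqrt{q'_y}-\sqrt{q_y})^2$, we also have

$$n\sum_{y>K}(q'\star\mu)_y\le2n\sum_{y>K}(q\star\mu)_y+2nh^2(q',q)|\mu|=o_P(1).$$

The calculation (19) therefore applies to $\nu'+\mu$ and gives $U_n\ge\Phi_I-o_P(1)$. So with probability tending to 1,

$$T_n\ge c_n+H/2-O_P(\sqrt{D_n}).$$

As $H/\sqrt{D_n}\to\infty$, comparison with (20) proves (b).

(c) We use the second moment method with a sparse prior, as in Ingster and Suslina (2003). Fix $\lambda$ in the interior of $\Theta$. Choose integers $M\to\infty$ with $\rho_n=o(M)$ and $M=o(K^{3/8})$.

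In $[K/2,3K/4]$ place $M$ intervals whose lengths and mutual gaps are at least $cK/M$. Draw $k_i$ uniformly from the integers in the $i$th interval, independently for $i=1,\dots,M$, and put

$$\mu=\sum_{i=1}^M\frac{\delta_{k_i}}{\sqrt n\,\|v_{k_i}\|},\qquad f=\sum_{i=1}^Mu_{k_i},\qquad q^{[\mu]}=(1-|\mu|)q+q\star\mu.$$

For these indices $\|v_k\|\ge q_0/\sqrt{q_k}\ge e^{K}$ when $n$ is large, so $n|\mu|^2\to0$ uniformly. Hence

$$\|q^{\nu+\mu}-q^{[\mu]}\|_1=O(|\mu|^2)=o(1/n).$$

Samples of size $n$ from these two distributions thus differ by $o(1)$ in total variation.

On $\mathcal Y$ we have $q^{[\mu]}_y/q_y=1-|\mu|+f_y/\sqrt{nq_y}=1+o(1)$. By (12) and the nonnegativity of the $u_k$, it follows that $4nh^2(q^{[\mu]},q)\ge(1-o(1))M$. Replacing $q^{[\mu]}$ by $q^{\nu+\mu}$, and $q$ by the Poisson distribution with mean $\lambda+|\mu|$, changes this distance by $o(n^{-1/2})$. So (21) gives $H_n(\nu+\mu)\ge cM$, and $\nu+\mu\in\mathcal A_n(\rho_n)$ for large $n$.

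Let $\mu',f',k_i'$ come from an independent second draw. Then

$$\sum_y\frac{q^{[\mu]}_yq^{[\mu']}_y}{q_y}=1-|\mu||\mu'|+\frac{\langle f,f'\rangle}n.$$

Average the $n$-sample likelihood ratio of $q^{[\mu]}$ to $q$ over $\mu$. Under $q$ this average has mean 1 and second moment at most $Ee^{\langle f,f'\rangle}$. By Lemma 5(b),

$$\sum_{i\ne j}\langle u_{k_i},u_{k'_j}\rangle\le CM^2(M/K^{3/4})^4=o(1),\qquad E\langle u_{k_i},u_{k_i'}\rangle\le CM/K^{3/4}.$$

Since $e^x\le1+2x$ on $[0,1]$, independence gives

$$Ee^{\langle f,f'\rangle}\le\exp\big(CM^2K^{-3/4}+o(1)\big)\to1.$$

The mixture of the alternatives is therefore within $o(1)$ of the null distribution in total variation, which proves (c). □

## 6. Comments.

Section 6.1 concerns the support of the estimate and Section 6.2 compares tests. Section 6.3 lists what remains open.

6.1. *Spurious claim sizes.* Let $S_n$ be the number of support points of $\hat\nu$. Under (B) or (W) we have $D_n=O_P(S_n)$. To see this, split $I$ into $O(D_n)$ intervals $B$ with $\operatorname{len}B\le1$. The proof of Lemma 6 gives $E\Phi_B^2\le C$. The vector $f^\circ$ uses at most $S_n$ of these intervals. By (16), subadditivity and the Cauchy–Schwarz inequality,

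$$W_n\le S_n^{1/2}\Big(\sum_B\Phi_B^2\Big)^{1/2}+O_P(J),$$

and the claim follows from Theorem 1. For Poisson data, maximum likelihood thus reports at least of the order of $(\log n/\log\log n)^{3/4}$ claim sizes when there is only one.

6.2. *Other tests.* Consider the alternative $\lambda\delta_1+n^{-2/3}\delta_{\lceil\log n\rceil}$, for which $H_n$ is of order $n^{1/3}$. A sample from it can be coupled with a Poisson sample so that only $O_P(n^{1/3})$ observations differ. Panjer inversion is locally Lipschitz in $\ell_1$, so the standardized plug-in estimator has the same limit law as under the hypothesis. Asymptotic tests based on a fixed continuous functional of that estimator therefore miss alternatives far beyond the boundary in Theorem 3.

The advantage of the likelihood ratio test is a worst-case one. Against the contiguous alternative $\lambda\delta_1+n^{-1/2}\delta_2$, the argument for Theorem 3(a) shows that its power tends to $\alpha$, whereas a test aimed at $p_2$ has nontrivial power. Wei, Wainwright and Guntuboyina (2019) study the relation between separation rates and statistical dimension for cones in the Gaussian sequence model, where likelihood ratio tests need not be rate optimal.

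6.3. *Concluding remarks.* We have no closed form for $\kappa$ or $\sigma^2$, and we have not shown that $c_n$ may be replaced by $\kappa D_n$ in Theorem 2. Since all quantities grow like powers of $\log n$, critical values should be obtained by simulating $t_n(\lambda_n)$ rather than from the normal limit.

The restriction $\beta\ge3$ in Theorem 2 comes from the first $J$ cells, whose contribution we have only bounded. Poisson and geometric claim sizes satisfy neither (B) nor (W). For them our bound on those cells is no longer $o(D_n)$, and a different analysis is needed.
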